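# Linearizing Scalable Graph Networks using Intersecting Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message passing visits every edge of a graph, which is too expensive when the graph is large and not sparse. Scalable architectures let each node read only a few other nodes, and route all remaining information through a small global summary. One such design replaces the graph by an intersecting community graph (ICG) that is close to it in cut metric. In this paper, we prove a converse: on *every* graph, ICGs are essentially optimal among all such designs. Suppose that a network of any depth, with receptive fields of size $s$ and a global summary of $m$ numbers, approximates neighborhood aggregation with error $\epsilon$. Then a single *linear* layer, made of the same receptive fields and an ICG with $O(s^{12}m)$ communities, has error at most $2\epsilon$. No constant depends on the graph, and the factor $2$ cannot be lowered below $\pi/2$. We also treat multi-channel signals and graphs distributed over machines. Consequently, approximability by ICGs in cut metric characterizes when message passing can be compressed in this way.

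## 1 Introduction

The basic step of a message passing neural network (MPNN) is the aggregation $X\mapsto AX$ of a signal $X$ by an adjacency matrix $A$ [9]. Its cost grows with the number of edges $E$. Many architectures avoid this cost by letting the $N$ nodes communicate through a narrow global channel, such as virtual nodes, linear attention or pooling, sometimes combined with message passing on a very sparse auxiliary graph [4, 25, 26].

Finkelshtein, Ceylan, Bronstein and Levie [7] derived such an architecture from the Weak Regularity Lemma [8]. They approximate the graph in cut metric by an *intersecting community graph* (ICG) with $K$ communities, with error $O(N/\sqrt{EK})$, and run a neural network (ICG-NN) on the communities. They leave the expressive power of this construction for future work. The known lower bound [1] concerns low-rank *matrices* and worst-case *graphs*. It does not exclude that a deep nonlinear network does far better, or that cut metric is an unnecessarily strict requirement.

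In this work, we exclude both possibilities. Informally, we prove the following: *if any network with a small global summary can imitate aggregation on a graph, then that graph is close in cut metric to a small ICG plus a local part.* We call this the Inverse Regularity Lemma.

**Context.** The graph is fixed and the signal varies, as in spatio-temporal tasks, or in the hidden layers of a network during training. The competing network may depend on the graph in any way. Our lower bounds therefore cover all positional encodings, all preprocessing and all training procedures.

**Challenges and techniques.** The proof has to overcome three obstacles.

*How to extract a matrix from an arbitrary nonlinear network?* The derivatives of an approximating network need not resemble $A$. We instead reweight the nodes, so that the leading eigenvectors of the graph generate Gaussian signals that are essentially bounded. Gromov's waist theorem then lets us perturb these signals slightly so that the global summary becomes constant.

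*How to account for local computation?* A node can combine the summary with its own receptive field, so only certain blocks of $A$ are forced to have low approximate rank. We prove a gluing lemma that assembles these blocks into one low-rank matrix, with no loss depending on $N$ or on the rank.

*How to keep the error within a factor of two?* We use semidefinite duality and Krivine's rounding to build test signals about which each receptive field carries no information.

**Contributions.**

- We prove that bottleneck networks can be linearized by ICGs on every graph, with twice the error (Theorem 3.1).
- We extend this, with a larger error factor, to clusters of unbounded size, and show that channels cannot save more than a constant factor by sharing a summary when $s$ is bounded (Theorem 3.2).
- We show that a factor $\pi/2$ is unavoidable, and that no such theorem holds for the error at the worst node (Proposition 3.3).
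- We deduce that the rate $N/\sqrt{EK}$ of [7] is optimal among all purely pooling-based architectures (Corollary 4.2).

## 2 A primer on the cut-metric and bottleneck networks

**Graph signals.** A graph is a real symmetric matrix $A\in\mathbb R^{N\times N}$ with $E$ nonzero entries. A signal is a matrix $X\in[-1,1]^{N\times D}$. We write $\|\cdot\|_1$ for the sum of the absolute values of the entries, and $\|\cdot\|$ for the Euclidean or operator norm. The Frobenius norm $\|\cdot\|_{\mathrm F}$ and the nuclear norm $\|\cdot\|_*$ are not normalized. All constants in $O(\cdot)$ are universal.

**Cut-metric.** Let
$$\|B\|_\square=\frac1E\max_{\mathcal U,\mathcal V}\Big|\sum_{i\in\mathcal U,\,j\in\mathcal V}B_{ij}\Big|,\qquad \|B\|_{\infty\to1}=\max_{\|x\|_\infty\le1}\|Bx\|_1 .$$
These satisfy $\|B\|_\square\le\frac1E\|B\|_{\infty\to1}\le4\|B\|_\square$ [2].

**Intersecting community graphs.** As in [7], an ICG with $K$ communities is a matrix $C=Q\operatorname{diag}(r)Q^\top$ with $Q\in[0,1]^{N\times K}$ and $r\in\mathbb R^K$. Every symmetric matrix of rank $k$ is an ICG with $3k$ communities. To see this, split each eigenvector into its positive and negative parts, use
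$$\phi\phi^\top=2\phi_+\phi_+^\top+2\phi_-\phi_-^\top-(\phi_++\phi_-)(\phi_++\phi_-)^\top,$$
and rescale.

**Bottleneck networks.** We describe an architecture only by the information that reaches each node.

**Definition 2.1.** A *pattern of degree $s$* is a partition of $[N]$ into *clusters*, with a symmetric and reflexive relation in which each cluster is related to at most $s$ clusters. The *receptive field* $\Gamma(i)$ is the union of the clusters related to the cluster of $i$. A matrix $\Delta$ is *local* if $\Delta_{ij}=0$ whenever $j\notin\Gamma(i)$. In a *node pattern* all clusters are singletons. In the *trivial pattern*, $\Gamma(i)=\{i\}$.

**Definition 2.2.** A *network with pattern $\Gamma$ and bottleneck $m\ge1$* is a map whose output at node $i$ is
$$f(X)_i=\psi_i\big(X_{\Gamma(i)},\,\Phi(X),\,\mathsf b(X)\big)\in\mathbb R^D .$$
Here $\Phi$ is a continuous map to $\mathbb R^m$, $\mathsf b$ is a measurable map to $\{0,1\}^m$, and $\psi_i$ is measurable. The maps $\mathsf b$ and $\psi_i$ may also depend, jointly measurably, on a shared random seed. The *error* of $f$ is
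$$\frac1{ED}\,\sup_X\ \mathbb E\,\|AX-f(X)\|_1 .$$

Continuity of $\Phi$ is needed, since otherwise one real number could encode all of $X$. No bound on depth, width, weights or Lipschitz constants is imposed.

**Examples.** In a deep network, $\Phi$ is the concatenation of everything that is pooled in any layer.

- An ICG-NN with $K$ communities and widths $D^{(\ell)}$ has the trivial pattern and $m=K\sum_\ell D^{(\ell)}$. Stacks of linear attention or inducing-point layers also have the trivial pattern.
- Adding $L$ rounds of message passing on an auxiliary graph of maximum degree $d_0$, as in [26], gives a node pattern with $s\le(d_0+1)^L$.
- If the graph is split over machines, or into clusters as in [5], then $s=1$ and $m$ counts the numbers or bits exchanged.

The *linear ICG layer* $X\mapsto(\Delta+C)X$, where $\Delta$ is local and $C$ has $K$ communities, is the special case $\Phi(X)=Q^\top X$. Its bottleneck is $KD$ and its error is $\frac1E\|A-\Delta-C\|_{\infty\to1}$.

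## 3 Approximation of bottleneck networks by intersecting communities

### 3.1 The Inverse Regularity Lemma

The following theorem states that this special case is essentially as good as the general one.

**Theorem 3.1.** *Let $A$ be a graph, $\Gamma$ a node pattern of degree $s$, and $\epsilon>0$. If some network with pattern $\Gamma$ and bottleneck $m$ has error at most $\epsilon$, then there are a symmetric local matrix $\Delta$ and an ICG $C$ with $O(s^{12}m)$ communities such that*
$$\|A-\Delta-C\|_\square\le\frac1E\|A-\Delta-C\|_{\infty\to1}\le2\epsilon .$$

The proof occupies Appendices A–D. To interpret the theorem, take $D=1$. Let $\epsilon_{\rm net}(m)$ be the infimum of the error over all networks with bottleneck $m$. Let $\epsilon_{\rm ICG}(K)$ be the infimum of $\|A-\Delta-C\|_\square$ over local $\Delta$ and ICGs $C$ with $K$ communities. For a universal integer $c$, every graph satisfies
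$$\tfrac12\,\epsilon_{\rm ICG}(cs^{12}m)\ \le\ \epsilon_{\rm net}(m)\ \le\ 4\,\epsilon_{\rm ICG}(m).$$
No density or regularity assumption is made. Since $A$ is an arbitrary symmetric matrix, it may also be a normalized adjacency, a diffusion or a spectral filter.

### 3.2 Clusters and channels

The next theorem gives up the factor $2$. In exchange, it allows receptive fields of unbounded size and charges only the bottleneck *per channel*.

**Theorem 3.2.** *Let $A$ be a graph, $\Gamma$ any pattern of degree $s$, $K\in\mathbb N$ and $\epsilon>0$. If some $D$-channel network with pattern $\Gamma$ and bottleneck $m\le KD$ has error at most $\epsilon$, then there are a symmetric local matrix $\Delta$ and an ICG $C$ with $O(s^3K)$ communities such that*
$$\|A-\Delta-C\|_\square=O(s\epsilon).$$

The proof is in Appendix C. For $s=1$ all losses are universal constants. Thus, however a graph is distributed over machines, no protocol beats local linear aggregation plus linear community features by more than constant factors, in error and in the size of the shared summary.

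Both theorems also hold for directed graphs, with $\Delta$ local and $C$ a matrix of the stated rank, neither necessarily symmetric (Appendix D). Such a $C$ is an intersecting block graph in the sense of [17].

### 3.3 Essential tightness of Theorem 3.1

Nonlinearity does help, and the bound on its advantage depends on how the error is measured.

**Proposition 3.3.** *Take $D=1$ and the trivial pattern. For every $\delta>0$ there is an $m$ such that the following hold for every $K$.*

1. *On some graph with weights in $[0,1]$, a network with bottleneck $m$ has error at most $2/\pi+\delta$ times that of every linear ICG layer with $K$ communities.*
2. *On some simple graph, the same holds with the factor $\delta$ if errors are measured at the worst node, by $\sup_x\|Ax-f(x)\|_\infty$.*

The proof is in Appendix E. By the first part, the factor $2$ in Theorem 3.1 cannot be replaced by a number below $\pi/2$, whatever function of $m$ bounds the number of communities.

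## 4 Consequences for learning with ICGs

**Deep networks.** Aggregation is the right primitive to study, in both directions. A network that approximates the layer $\mathrm{ReLU}(AX)$ yields one for $AX=\mathrm{ReLU}(AX)-\mathrm{ReLU}(-AX)$, with twice the bottleneck and twice the error. Conversely, let $\Delta$ and $C$ be given by Theorem 3.1, and let $d_{\max}=\max_j\sum_i|A_{ij}|$. Any signals $X,\tilde X$ with $D'$ channels satisfy
$$\|AX-(\Delta+C)\tilde X\|_1\le d_{\max}\|X-\tilde X\|_1+2\epsilon ED'.$$
Hence the same ICG can replace $A$ in every layer of a GCN-type network with bounded Lipschitz activations, with the usual accumulation of error over layers.

**Removing the local part.** For the trivial pattern, $\Delta$ consists of self-loop weights. These can be dropped at a small additive cost, which gives exactly the graph model of [7].

**Corollary 4.1.** *Let $A$ have entries in $[0,1]$ and average degree $\mathrm d=E/N$. If a network with the trivial pattern and bottleneck at most $KD$ has error at most $\epsilon$, then some ICG $C$ with $O(K)$ communities satisfies $\|A-C\|_\square=O(\epsilon+\sqrt K/\mathrm d)$.*

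In the regime $K\le\mathrm d$, where ICGs save computation, the additional term is $O(\mathrm d^{-1/2})$.

**The semi-dense regime.** The worst-case rate of ICGs cannot be improved by changing the architecture.

**Corollary 4.2.** *There is a universal $c>0$ with the following property. For all $t,n\in\mathbb N$ and every power of two $h\ge2$, there is a simple graph with $N=2thn$ and $2t\le N^2/E\le4t$ on which every network with the trivial pattern and bottleneck at most $KD$, where $K\in\mathbb N$ and $K\le cth$, has error at least $c/\sqrt h$.*

For $K$ of order $th$, this lower bound has order $N/\sqrt{EK}$, which matches [7]. Taking $h=2$, a small constant error requires $K=\Omega(N^2/E)$. If each pooled number costs $\Theta(N)$ operations, such a network can therefore beat message passing in the worst case only when $E=\Omega(N^{3/2})$. This is the threshold that [7] found for ICGs. Both corollaries are proved in Appendix E.

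## 5 Related work

**The Weak Regularity Lemma.** Frieze and Kannan [8] proved that dense graphs have low-rank approximations in cut norm. Extensions to classes of sparse graphs appear in [3, 23], and [7, 17] turned such approximations into learning methods. Alon [1] proved worst-case lower bounds on the rank. To our knowledge, an implication from the success of a nonlinear network on a given graph to the existence of such an approximation has not been published.

**Expressivity under a bottleneck.** Communication arguments bound the depth and width of MPNNs [21], and the Borsuk–Ulam theorem bounds the latent dimension of sum pooling [30]. Virtual nodes and attention are compared in [4, 24] and viewed as a shared memory in [25]. These works study particular tasks or architectures. We characterize the achievable error for each graph.

**Nonlinear widths.** Without receptive fields and bits, Definition 2.2 is close to the manifold widths of [6], whose orders are known for classical function spaces [27]. General comparisons between different widths lose polynomial factors [18]. Better comparisons with entropy numbers hold under type assumptions [12]. Lemma C.1 compares nonlinear and linear widths up to constants for every operator from $\ell_\infty^n$ to $\ell_1^{n'}$.

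**Common bits and index coding.** Definition 2.2 is a real, approximate analogue of Valiant's common bits model [29]. In the Boolean setting, Jukna and Schnitger [14] conjectured that nonlinear decoders give little advantage when the common bits are linear, while nonlinear index codes can far outperform linear ones [22]. Our results do not settle the Boolean questions.

**Techniques.** Our node weights are modeled on Lewis's change of density [20]. The comparison of $\ell_1$ and $\ell_2$ norms on a subspace goes back to Kashin [15]. The link between cut norm and Grothendieck's inequality is from Alon and Naor [2], and the rounding scheme is Krivine's [19].

## 6 Summary

We proved a converse to the regularity approach to learning on large graphs. Whenever a network with small receptive fields and a small global summary can imitate aggregation, a linear ICG layer can do so with twice the error.

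The main limitation is that the error is measured over all bounded signals. For a single signal, or for signals on a low-dimensional set, nonlinear networks may do much better. We also compare the sizes of summaries and not running times, and our universal constants are very large. Two open problems are to remove the dependence on $s$ for networks without bits, and to find the optimal error factor in $[\pi/2,2]$.

## A Gaussian tools and freezing the bottleneck

We use four classical results. Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$.

- **Waist theorem** [13, 16]. If $\Phi:\mathbb R^n\to\mathbb R^m$ is continuous and $1\le m\le n$, then some fiber $\mathcal F$ of $\Phi$ satisfies $\gamma_n\{x:\operatorname{dist}(x,\mathcal F)\le r\}\ge\gamma_m\{y:\|y\|\le r\}$ for all $r>0$.
- **Transportation inequality** [28]. Every probability measure $\nu$ on $\mathbb R^n$ can be coupled with $\gamma_n$ with mean squared distance at most $2\,\mathrm{KL}(\nu\|\gamma_n)$.
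- **Escape theorem** [11]. If $\mathcal T$ is a closed subset of the unit sphere and $\mathbb E_{\xi\sim\gamma_n}\sup_{e\in\mathcal T}\langle\xi,e\rangle<m/\sqrt{m+1}$, then the kernel of some $m\times n$ matrix misses $\mathcal T$.
- **Grothendieck's inequality** [19]. Vectors $a_i,b_j$ of norm at most one satisfy $\sum_{i,j}B_{ij}\langle a_i,b_j\rangle\le2\|B\|_{\infty\to1}$.

Applying the last inequality after an arbitrary orthogonal transformation of the $b_j$ gives
$$\Big\|\sum_{i,j}B_{ij}\,a_ib_j^\top\Big\|_*\le2\|B\|_{\infty\to1}.\tag{1}$$

The next lemma moves a Gaussian vector by $O(\sqrt m)$, so that the summary of the moved vector says nothing about the original.

**Lemma A.1.** *Let $\Phi:\mathbb R^n\to\mathbb R^m$ be continuous. There is a probability measure $\mu$ on a single fiber of $\Phi$ with the following property. For every measurable $\mathsf b:\mathbb R^n\to\{0,1\}^m$, there are jointly distributed $\xi\sim\gamma_n$ and $\xi'\sim\mu$ such that $\xi$ is independent of $\mathsf b(\xi')$ and $\mathbb E\|\xi-\xi'\|^2\le5m$.*

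*Proof.* Let $\xi^0\sim\gamma_n$. If $m>n$, put $\xi'=0$. Otherwise, let $\xi'$ be a measurably chosen nearest point to $\xi^0$ in the fiber given by the waist theorem. In both cases $\mathbb E\|\xi^0-\xi'\|^2\le m$. Let $\mu$ be the law of $\xi'$.

Conditioned on a value of $\mathsf b(\xi')$ that has probability $p$, the law of $\xi^0$ has relative entropy $\ln(1/p)$ with respect to $\gamma_n$. Under each such conditioning, couple $\xi^0$ with $\xi\sim\gamma_n$ by the transportation inequality. Then $\xi$ is independent of $\mathsf b(\xi')$. Moreover, $\mathbb E\|\xi-\xi^0\|^2$ is at most twice the entropy of $\mathsf b(\xi')$, hence at most $2m\ln2$. The triangle inequality and $(1+\sqrt{2\ln2})^2<5$ finish the proof. ∎

Since $\mu$ depends only on $\Phi$, we can treat a randomized network as follows. We first choose $\mu$, then fix a seed whose mean error under $\mu$ is at most the average over seeds, and only then construct $\xi$.

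## B Reweighting the nodes

Define the soft threshold $g$ and the continuously differentiable function $F$ by
$$g(\lambda)=\min\{1,(|\lambda|-1)_+\},\qquad F(\lambda)=\int_0^{|\lambda|}\frac{g(u)}u\,du,$$
so that $\lambda F'(\lambda)=g(\lambda)$. For a symmetric matrix $M$, put
$$G=g(M),\qquad k=\operatorname{Tr}G,\qquad Z=F'(M),\qquad U=G^{1/2},\qquad H=M^\dagger U,$$
where $M^\dagger$ is the pseudoinverse. Let $\Pi$ be the spectral projection of $M$ for $|\lambda|\ge2$, and let $M'=M-\Pi M$. These matrices are symmetric and commute, and
$$HM=U,\qquad UH=Z,\qquad H^2\preceq G,\qquad\Pi\preceq G\preceq I,\qquad\|M'\|\le2 .$$

**Lemma B.1.** *Let $B$ be a symmetric $n\times n$ matrix, fix a pattern, and let $\tau,\beta>0$. Let $\mathcal D$ be either $\{0\}$ or the space of symmetric local matrices. There are $\Delta\in\mathcal D$, a positive diagonal matrix $W=\operatorname{diag}(w)$, and a matrix $0\prec R\preceq I$ that is block diagonal with respect to the clusters, such that*
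$$M=RW^{-1/2}(B-\Delta)W^{-1/2}R$$
*has the following properties.*

- *(a) Every diagonal block of $G$ has norm at most $\beta$. If $\beta>1$, then $R=I$.*
- *(b) $(RGR)_{ii}\le w_i/\tau$ for all $i$, and $\sum_iw_i\le\tau(k+1)$.*
- *(c) If $\mathcal D\ne\{0\}$, then $Z_{ij}=0$ for all $j\in\Gamma(i)$.*
- *(d) Some symmetric $L$ of rank at most $(1+2/\beta)k$ satisfies $|y^\top(B-\Delta-L)x|\le2\|W^{1/2}y\|\,\|W^{1/2}x\|$ for all $x,y$.*

*Proof.* We minimize
$$\mathcal L=\operatorname{Tr}F\big(RW^{-1/2}(B-\Delta)W^{-1/2}R^\top\big)+\frac1\tau\sum_iw_i-2\beta\ln|\det R|$$
over $\Delta\in\mathcal D$, $w_i\ge\tau/n$, and invertible block diagonal $R$ with $\|R\|\le1$. All three terms are nonnegative. On a sublevel set, the last two bound $w$ and $R^{-1}$, and the first then bounds $\Delta$. Hence a minimizer exists. By polar decomposition, we may take $R$ positive definite.

If $M$ is replaced by $(I+tY)M(I+tY)^\top$, the derivative of $\operatorname{Tr}F(M)$ at $t=0$ is $2\operatorname{Tr}(GY)$. We apply this to the variations of $R$ and $w$.

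*Varying $R$.* Let $v$ be a unit vector supported in one cluster. Along $(I+tvv^\top)R$, the derivative of $\mathcal L$ is $2(v^\top Gv-\beta)$. Small negative $t$ is always feasible, so the block diagonal part $G_0$ of $G$ satisfies $G_0\preceq\beta I$. If $v$ is an eigenvector of $R$ with eigenvalue below one, small positive $t$ is feasible too. Then $v^\top G_0v=\beta$, and so $G_0v=\beta v$.

Let $J$ be the orthogonal projection onto $\ker(I-R)$. We have shown that $G_0=\beta I$ on the range of $I-J$. Hence $G_0$ commutes with $R$, and $\operatorname{rank}(I-J)\le k/\beta$. Since $G_0\preceq I$, we have $J=I$ when $\beta>1$. This proves (a).

*Varying $w$.* Replacing $w_i$ by $e^{2t}w_i$ corresponds, to first order, to $Y=-Re_ie_i^\top R^{-1}$. Since $(R^{-1}GR)_{ii}=(R^{-1}G_0R)_{ii}=G_{ii}$, the derivative of $\mathcal L$ is $2(w_i/\tau-G_{ii})$. Thus $G_{ii}\le w_i/\tau$, with equality unless $w_i=\tau/n$. Together with $RG_0R\preceq G_0$, this gives (b).

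*Varying $\Delta$.* Congruence by $RW^{-1/2}$ maps $\mathcal D$ onto itself. The gradient $Z$ of $\operatorname{Tr}F(M)$ is therefore orthogonal to $\mathcal D$, which is (c).

Finally, let $M_0=W^{-1/2}(B-\Delta)W^{-1/2}$. Since $JM_0J=JMJ$,
$$M_0-JM'J=(M_0-JM_0J)+J\Pi MJ$$
has rank at most $2k/\beta+k$. Taking $L=W^{1/2}(M_0-JM'J)W^{1/2}$ proves (d). ∎

## C Proof of Theorem 3.2

We first treat outputs that see only the summary, and then glue the resulting approximations.

### C.1 Networks without receptive fields

**Lemma C.1.** *Let $B$ be a rectangular matrix, $K\in\mathbb N$ and $\eta>0$. Let $\Phi$ and $\mathsf b$ be as in Definition 2.2, with $m\le KD$. Suppose that $\mathbb E\|BX-\psi(\Phi(X),\mathsf b(X))\|_1\le D\eta$ for all signals $X$. Then some $L$ of rank $O(K)$ satisfies $\|B-L\|_{\infty\to1}=O(\eta)$.*

*Proof.* Apply Lemma B.1 to $\tilde B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, with the trivial pattern, $\mathcal D=\{0\}$, $\beta=2$ and $\tau=\eta/K$. Then $R=I$. By (b) and (d), restricted to the upper right block, it suffices to prove $k=O(K)$. Assume $k>0$.

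Let $P$ project onto the second group of coordinates. The matrix $G$ is a function of $M^2$ that vanishes at zero, and the two diagonal blocks of $M^2$ have the same nonzero eigenvalues. Hence $\operatorname{Tr}(PG)=k/2$. Put
$$\sigma_i=\sqrt{G_{ii}},\qquad|v|_\sigma=\sum_i\sigma_i|v_i|\le\sqrt k\,\|v\|,\qquad\mathcal B=\{z:\ Pz=z,\ |z_i|\le\sigma_i\text{ for all }i\}.$$
By (b), each $z\in\mathcal B$ defines a signal $x=\sqrt\tau\,W^{-1/2}z$ with entries in $[-1,1]$. We have $Mz=(\tau W)^{-1/2}\tilde Bx$, and $|(\tau W)^{-1/2}u|_\sigma\le\|u\|_1/\tau$ for all $u$. Therefore, for $z^1,\dots,z^D\in\mathcal B$, the summary of the corresponding $D$-channel signal determines estimates of $Mz^1,\dots,Mz^D$ whose expected total error in $|\cdot|_\sigma$ is at most $DK$.

*Step 1: truncation.* Let $u$ be a centered Gaussian vector with $\operatorname{Var}u_i\le\sigma_i^2$. For standard Gaussian $\xi$, the vectors $U\xi$, $H\xi$ and $\Pi\xi$ are of this kind. For $T>0$, let $e_T(u)$ be the Euclidean norm of the vector with entries $(|u_i|-T\sigma_i)_+$. Then, for all $v$,
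$$\langle u,v\rangle\le T|v|_\sigma+e_T(u)\|v\|,\qquad\mathbb E\,e_T(u)\le\frac{\sqrt k}{2T}.\tag{2}$$
The second bound follows from $(|a|-T)_+\le a^2/(4T)$ and the Gaussian fourth moment.

*Step 2: controlling large eigenvalues.* Put $\kappa=1/3200$ and $m_0=\lceil k/400\rceil$. Let $\mathcal T$ be the set of unit vectors $e$ in the range of $\Pi$ with $|e|_\sigma\le\kappa\sqrt k$. If $\mathcal T$ is nonempty, (2) with $u=\Pi\xi$ and $T=40$ gives
$$\mathbb E\sup_{e\in\mathcal T}\langle\xi,e\rangle\le\frac{\sqrt k}{40}\le\frac{\sqrt{m_0}}2<\frac{m_0}{\sqrt{m_0+1}}.$$
So some matrix $\Omega$ with $m_0$ rows has a kernel that misses $\mathcal T$. Every $e$ in the range of $\Pi$ with $\Omega e=0$ then satisfies $\|e\|\le|e|_\sigma/(\kappa\sqrt k)$.

Let $z\in\mathcal B_0:=\{z\in\mathcal B:\Omega\Pi Mz=0\}$, and fix $T=100/\kappa$. There are two cases.

- If $|Mz|_\sigma\le k$, then $\|M'z\|\le2\sqrt k$ gives $|\Pi Mz|_\sigma\le3k$, and hence $\|Mz\|\le4\sqrt k/\kappa$. We apply (2) to $\langle U\xi,z\rangle=\langle H\xi,Mz\rangle$.
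- If $|Mz|_\sigma>k$, we apply (2) directly to $\langle U\xi,z\rangle$, using $|z|_\sigma\le k<|Mz|_\sigma$ and $\|z\|\le\sqrt k$.

Thus, for all $z\in\mathcal B_0$ simultaneously,
$$\langle U\xi,z\rangle\le T|Mz|_\sigma+\rho(\xi),\qquad\rho(\xi)=\frac{4\sqrt k}\kappa e_T(H\xi)+\sqrt k\,e_T(U\xi),\qquad\mathbb E\rho(\xi)\le\frac k{40}.\tag{3}$$

*Step 3: freezing.* Let $z(\xi)\in\mathcal B$ be obtained from $PU\xi$ by clipping coordinate $i$ to $[-\sigma_i,\sigma_i]$. This map is $1$-Lipschitz. Gaussian integration by parts gives
$$\mathbb E\langle U\xi,z(\xi)\rangle=\gamma_1([-1,1])\,\frac k2\ge\frac k3 .$$
Consider the continuous map that sends $(\xi^1,\dots,\xi^D)$ to the value of $\Phi$ on the signal defined by $z(\xi^1),\dots,z(\xi^D)$, together with all the vectors $\Omega\Pi Mz(\xi^d)$. It has at most $D(K+m_0)$ coordinates. Apply Lemma A.1 to this map, and fix the seed as explained there. Let $\mathsf b$ denote the bits produced at $\xi'$, and put
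$$v^d=\tfrac12\Big(z(\xi'^{\,d})-\mathbb E\big[z(\xi'^{\,d})\mid\mathsf b\big]\Big).$$
The set $\mathcal B$ is convex and symmetric, and $\Omega\Pi Mz(\xi'^{\,d})$ is constant. Hence $v^d\in\mathcal B_0$. Since $\Phi$ is constant too, the estimates of the network depend only on $\mathsf b$. The triangle inequality and Jensen's inequality then give $\sum_d\mathbb E|Mv^d|_\sigma\le DK$.

On the other hand, $\xi$ is centered and independent of $\mathsf b$. By Cauchy–Schwarz,
$$2\sum_d\mathbb E\langle U\xi^d,v^d\rangle=\sum_d\mathbb E\langle U\xi^d,z(\xi'^{\,d})\rangle\ge\frac{Dk}3-\sqrt{Dk}\,\sqrt{5D(K+m_0)} .$$
Comparing with (3) and dividing by $D$, we get
$$\frac k3\le\sqrt{5k(K+m_0)}+2TK+\frac k{20}.$$
Since $K+m_0\le2K+k/400$, the square root is at most $\sqrt{10kK}+k/8$. Hence $k/7\le\sqrt{10kK}+2TK$, and $k=O(K)$. ∎

### C.2 Gluing low-rank blocks

For a union of clusters $S$, let $S^\circ=\{i:\Gamma(i)\cap S=\emptyset\}$ be the set of nodes that do not see $S$. For a positive probability vector $p$, write $\|x\|_{(p)}^2=\sum_ip_ix_i^2$.

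**Lemma C.2.** *Let $A$ be symmetric, let $K\in\mathbb N$ and $\eta>0$, and fix a pattern of degree $s$. Suppose that every block $A_{S^\circ,S}$ is within $\eta$, in $\|\cdot\|_{\infty\to1}$, of a matrix of rank at most $K$. Then there are a symmetric local $\Delta$, a symmetric $L$ of rank $O(s^3K)$, and a positive probability vector $p$ such that*
$$|y^\top(A-\Delta-L)x|\le O(s\eta)\,\|y\|_{(p)}\|x\|_{(p)}\qquad\text{for all }x,y.\tag{4}$$

*Proof.* Put $\alpha=1/(s+1)$. Apply Lemma B.1 to $A$, with $\mathcal D$ the symmetric local matrices, $\tau=\eta/K$ and $\beta=\alpha^2/2000$. By (b) and (d), with $p$ proportional to $w$, it suffices to prove $k=O(sK)$.

*Step 1: a random block.* Include each cluster in $S$ independently with probability $\alpha$, and let $P$ be the coordinate projection onto $S$. Define the diagonal matrices
$$V_{ii}=\frac{\mathbf 1[i\in S^\circ]}{\Pr(i\in S^\circ)},\qquad\Sigma=I-V .$$
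Since $\Pr(i\in S^\circ)\ge(1-\alpha)^s\ge1/3$, we have $\|V\|\le3$, $\|\Sigma\|\le2$ and $\mathbb E\Sigma=0$. The matrices $P$ and $V$ are scalar on each cluster, so they commute with $R$ and $W$. Also $V\Delta P=0$.

If $n_{ab}$ clusters are related to both cluster $a$ and cluster $b$, then
$$\mathbb E\,\Sigma_a\Sigma_b=(1+1/s)^{n_{ab}}-1\le2n_{ab}/s,\qquad\sum_an_{ab}\le s^2 .$$
Since $G\succeq0$, property (a) gives $\|G_{ab}\|_{\mathrm F}^2\le\beta\operatorname{Tr}G_{bb}$. Hence $\Xi:=\operatorname{Tr}(G\Sigma G\Sigma)=\sum_{a,b}\Sigma_a\Sigma_b\|G_{ab}\|_{\mathrm F}^2$ satisfies
$$\mathbb E\,\Xi\le2s\beta k.\tag{5}$$
Both $\|\Pi\Sigma\Pi\|_{\mathrm F}^2$ and $\|H\Sigma\Pi\|_{\mathrm F}^2$ are at most $\Xi$, because $\Pi\preceq G$ and $H^2\preceq G$.

*Step 2: cancelling large eigenvalues.* Let $\Pi_1$ be the spectral projection of $\Pi\Sigma\Pi$ for eigenvalues above $1/2$. Its rank is at most $4\Xi$. On the range of $\Pi_0=\Pi-\Pi_1$, the matrix $\Pi V\Pi$ has eigenvalues at least $1/2$. Let $V_0$ be its inverse there, extended by zero, so that $V_0V\Pi=\Pi_0$. Put $Y=H\Sigma V_0$. Then
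$$Y=Y\Pi,\qquad\|Y\|\le4,\qquad\|Y\|_{\mathrm F}\le2\sqrt\Xi .$$
From $M=\Pi M+M'$ and $YM'=0$ we obtain
$$HVM=U-H\Sigma\Pi M-H\Sigma M',\qquad YVM=H\Sigma\Pi_0M-Y\Sigma M'.$$
Adding these identities and multiplying by $PU$ gives
$$\Upsilon:=\big(U-(H+Y)\Sigma M'\big)PU=(H+Y)VMPU+H\Sigma\Pi_1MPU.\tag{6}$$
The first expression shows that $\|\Upsilon\|\le21$.

*Step 3: an upper bound on the trace.* Padding the block $A_{S^\circ,S}$ with zeros, we have
$$(H+Y)VMPU=\big[(H+Y)RW^{-1/2}V\big]\,A_{S^\circ,S}\,\big[W^{-1/2}RU\big].$$
By (b), each of $\|HRe_i\|$, $\|\Pi Re_i\|$ and $\|URe_i\|$ is at most $\sqrt{w_i/\tau}$. So the columns of the left factor have norm at most $15/\sqrt\tau$, and the rows of the right factor have norm at most $1/\sqrt\tau$.

By the hypothesis, (1) and (6), $\Upsilon$ is the sum of a matrix of rank at most $K+4\Xi$ and a matrix of nuclear norm at most $30\eta/\tau=30K$. Weyl's inequality for singular values yields
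$$\operatorname{Tr}\Upsilon\le\|\Upsilon\|_*\le21(K+4\Xi)+30K.\tag{7}$$

*Step 4: a lower bound on the trace.* By the first expression in (6),
$$\operatorname{Tr}\Upsilon=\operatorname{Tr}(PG)-\sum_{i,j}\Sigma_{ii}M'_{ij}P_{jj}Z_{ij}-\operatorname{Tr}(Y\Sigma M'PU).$$
The first term has mean $\alpha k$. The second has mean zero: if $j\in\Gamma(i)$, then $Z_{ij}=0$ by (c), and otherwise $P_{jj}$ is independent of the centered variable $\Sigma_{ii}$. The third is at most $8\sqrt{\Xi\operatorname{Tr}(PG)}$ in absolute value. By (5) and Cauchy–Schwarz, this bound has mean at most $8\sqrt{2\beta}\,k\le0.26\,\alpha k$.

Finally, $84\,\mathbb E\Xi\le0.09\,\alpha k$. Taking expectations in (7) gives $0.65\,\alpha k\le51K$, so $k=O(sK)$. ∎

### C.3 Conclusion

*Proof of Theorem 3.2.* Put $\eta=\epsilon E$. Fix a union of clusters $S$, and restrict the network to signals that vanish outside $S$. Its outputs on $S^\circ$ then depend only on the summary and the seed, and they approximate $A_{S^\circ,S}X_S$ with expected error at most $D\eta$. By Lemma C.1, this block is within $O(\eta)$ of a matrix of rank $O(K)$.

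Lemma C.2 now gives (4). In particular $\|A-\Delta-L\|_{\infty\to1}=O(s\eta)$, and $L$ is an ICG with $O(s^3K)$ communities. ∎

## D Proof of Theorem 3.1

The bound (4) controls the residual in a weighted operator norm. This stability allows a second, sharper argument.

**Lemma D.1.** *Fix a node pattern of degree $s$, and let $\eta>0$ and $\Lambda\ge1$. Let $B\in\mathbb R^{N\times N}$ satisfy $|y^\top Bx|\le\Lambda\eta\|y\|_{(p)}\|x\|_{(p)}$ for all $x,y$. Suppose that a one-channel network $f$ with bottleneck $m$ satisfies $\mathbb E\|Bx-f(x)\|_1\le\eta$ for all signals $x$. Then $\|B-\Delta-L\|_{\infty\to1}\le2\eta$ for some local $\Delta$ and some $L$ of rank $O(s^3\Lambda^6m)$.*

*Proof.* Put $q_j=\sum_{i\in\Gamma(j)}p_i$ and $D_q=\operatorname{diag}(q)$. Then $q_j\ge p_j$ and $\sum_jq_j\le s$. Put
$$t=\frac{10^{-5}}{s\Lambda^2},\qquad\theta=\frac{10^{-5}\,t^2}{m\Lambda^2}.$$
Let $v$ be the maximum of $\langle B,Y_{12}\rangle$ over positive semidefinite matrices $Y$ with four $N\times N$ blocks $Y_{11},Y_{12},Y_{21},Y_{22}$, subject to
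$$\operatorname{diag}(Y)\le1,\qquad(Y_{12})_{ij}=0\ \text{ for }j\in\Gamma(i),\qquad Y_{22}\preceq\theta D_q^{-1}.$$
We show that $v\le1.9\eta$, and then use duality.

*Step 1: bounded outputs.* Every signal satisfies $\sum_i(Bx)_i^2/p_i\le\Lambda^2\eta^2$. Clip each $\psi_i$ to absolute value at most $T_i=25\Lambda^2\eta p_i$. This increases the error by at most
$$\sum_i\big(|(Bx)_i|-T_i\big)_+\le\sum_i\frac{(Bx)_i^2}{4T_i}\le\frac\eta{100}.$$

*Step 2: Krivine's rounding.* Write an optimal $Y$ as the Gram matrix of vectors $a_1,\dots,a_N,b_1,\dots,b_N$. Let $c_0=\ln(1+\sqrt2)$ and $\alpha_n=c_0^{2n+1}/(2n+1)!$, so that $\sum_{n\ge0}\alpha_n=\sinh c_0=1$. The vectors
$$a_i'=\bigoplus_{n\ge0}(-1)^n\sqrt{\alpha_n}\,a_i^{\otimes(2n+1)},\qquad b_j'=\bigoplus_{n\ge0}\sqrt{\alpha_n}\,b_j^{\otimes(2n+1)}$$
have norm at most one, and $\langle a_i',b_j'\rangle=\sin(c_0\langle a_i,b_j\rangle)$.

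By the Schur product theorem, the entrywise powers of $Y_{22}$ satisfy
$$Y_{22}^{\circ(2n+1)}\preceq(\theta D_q^{-1})\circ Y_{22}^{\circ2n}\preceq\theta D_q^{-1}.$$
The Gram matrix of the $b_j'$ is a convex combination of these powers. Therefore,
$$\sum_jq_j\langle b_j',u\rangle^2\le\theta\|u\|^2\qquad\text{for all }u.\tag{8}$$

Let $\xi$ be standard Gaussian in the finite-dimensional span of the $a_i'$ and $b_j'$. Let $\zeta_j$ and $\zeta_i'$ be further independent centered Gaussians, with variances $1-\|b_j'\|^2$ and $1-\|a_i'\|^2$. Define
$$u_j(\xi)=\langle b_j',\xi\rangle+\zeta_j,\qquad x_j=\operatorname{sign}u_j(\xi),\qquad y_i=\operatorname{sign}\big(\langle a_i',\xi\rangle+\zeta_i'\big).$$
The signs of two standard Gaussians with correlation $r$ have correlation $\frac2\pi\arcsin r$. Hence
$$\mathbb E\,y^\top Bx=\frac{2c_0}\pi\,v.\tag{9}$$

*Step 3: freezing.* Fix $\zeta=(\zeta_j)$. Until further notice, all expectations are conditional on it. Clipping $u_j(\xi)/t$ to $[-1,1]$ defines a signal that depends continuously on $\xi$. Apply Lemma A.1 to the composition of this signal with $\Phi$, fix the seed, and take $\zeta'$ independent of $(\xi,\xi')$. Let $x'$ be the signal at $\xi'$. Then $\Phi(x')$ is a constant $\phi$, and $\mathsf b=\mathsf b(x')$ is independent of $(\xi,\zeta')$.

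We have $x_j'=x_j$ unless $|u_j(\xi)|\le2t$ or $|\langle b_j',\xi-\xi'\rangle|>t$. By (8), the quantity $\omega=\sum_jq_j\mathbf 1[x_j'\ne x_j]$ satisfies
$$\mathbb E\,\omega\le\sum_jq_j\Pr\big(|u_j(\xi)|\le2t\big)+\frac{5\theta m}{t^2}.\tag{10}$$

Put $\hat f_i=\psi_i(x_{\Gamma(i)},\phi,\mathsf b)$. The vector $a_i'$ is orthogonal to $b_j'$ for every $j\in\Gamma(i)$. So the centered sign $y_i$ is independent of $(x_{\Gamma(i)},\mathsf b)$, and $\mathbb E\,y^\top\hat f=0$.

Moreover, $\hat f_i=f(x')_i$ whenever $x$ and $x'$ agree on $\Gamma(i)$. By Step 1 and the definition of $q$, we get $\|f(x')-\hat f\|_1\le50\Lambda^2\eta\,\omega$. Also,
$$|y^\top B(x-x')|\le2\Lambda\eta\sqrt\omega\le\eta\,(0.01+100\Lambda^2\omega).$$
Now write $Bx=B(x-x')+(Bx'-f(x'))+(f(x')-\hat f)+\hat f$. Since $\mathbb E\|Bx'-f(x')\|_1\le1.01\eta$, these bounds give
$$\mathbb E\,y^\top Bx\le\eta\,\big(1.02+150\Lambda^2\,\mathbb E\,\omega\big).$$

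Substitute (10), and then average over $\zeta$. Unconditionally, $u_j(\xi)$ is standard Gaussian, so $\Pr(|u_j(\xi)|\le2t)\le2t$. By (9),
$$\frac{2c_0}\pi\,v\le\eta\Big(1.02+150\Lambda^2\big(2ts+5\theta m/t^2\big)\Big)\le1.04\,\eta.$$
As $\pi/(2c_0)<1.79$, we obtain $v\le1.9\eta$.

*Step 4: duality.* A small multiple of the identity is strictly feasible, so the dual semidefinite program attains the value $v$. This gives a local matrix $\Delta$, nonnegative diagonal matrices $W_1,W_2$, and a matrix $S\succeq0$ such that
$$\operatorname{Tr}W_1+\operatorname{Tr}W_2+\theta\operatorname{Tr}(D_q^{-1}S)=v,$$
$$y^\top(B-\Delta)x\le y^\top W_1y+x^\top(W_2+S)x\qquad\text{for all }x,y\in\mathbb R^N .$$

Put $\lambda=\eta/(10s)$. At most $v/(\theta\lambda)\le19s/\theta$ eigenvalues of $D_q^{-1/2}SD_q^{-1/2}$ exceed $\lambda$. Hence $x^\top Sx\le\lambda\,x^\top D_qx$ on a subspace of codimension at most $19s/\theta$. Let $J$ be the projection onto this subspace that is orthogonal for the inner product defined by $W_2+\lambda D_q$. For $x,y\in[-1,1]^N$,
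$$y^\top(B-\Delta)Jx\le y^\top W_1y+x^\top(W_2+\lambda D_q)x\le v+\lambda s\le2\eta .$$
The matrix $L=(B-\Delta)(I-J)$ has rank at most $19s/\theta=O(s^3\Lambda^6m)$, as required. ∎

*Proof of Theorem 3.1.* We may assume $D=1$, by feeding the same signal to all channels and averaging the outputs. Put $\eta=\epsilon E$. The proof of Theorem 3.2, with $K=m$, gives a local $\Delta_0$ and a matrix $L_0$ of rank $O(s^3m)$ such that $B=A-\Delta_0-L_0$ satisfies (4).

Append to $\Phi$ the $\operatorname{rank}L_0$ linear functionals that determine $L_0x$, and subtract $(\Delta_0x+L_0x)_i$ from the output at node $i$. The resulting network approximates $Bx$ with expected $\ell_1$ error at most $\eta$. It has the same pattern and bottleneck $O(s^3m)$.

Lemma D.1, with $\Lambda=O(s)$, now yields a local $\Delta$ and a matrix $L$ of rank $O(s^{12}m)$ with $\|A-\Delta-L\|_{\infty\to1}\le2\eta$. This norm is invariant under transposition. Replacing $\Delta$ and $L$ by their symmetric parts therefore preserves the bound, and it at most doubles the rank. The symmetric part of $L$ is the required ICG. ∎

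**Directed graphs.** Let $A$ be any square matrix. No node of $S^\circ$ sees $S$, and no node of $S$ sees $S^\circ$. Lemma C.1 thus applies to both $A_{S^\circ,S}$ and $A_{S,S^\circ}$. Hence Lemma C.2 applies to $\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$, with the two copies of each cluster merged. Taking the upper right block, and adding the weights of the two copies of each node, gives (4) for $A$. Lemma D.1 does not use symmetry of $B$, so both theorems follow as before.

## E Proofs of the corollaries and of tightness

*Proof of Corollary 4.1.* By the proof of Theorem 3.2, $A=\Delta+L+B$, where $\Delta$ is diagonal, $L$ has rank at most $r=O(K)$ with $r\ge1$, and $-\operatorname{diag}(w)\preceq B\preceq\operatorname{diag}(w)$ with $\sum_iw_i=O(\epsilon E)$.

Suppose that $\Delta_{ii}>w_i+2\sqrt r$ on a set of $2r$ nodes. On this set $\Delta+B\succ2\sqrt r\,I$, so the corresponding principal submatrix of $A$ has at least $r$ eigenvalues above $2\sqrt r$. Its squared Frobenius norm then exceeds $4r^2$, which is impossible for entries in $[0,1]$. The same argument applies to negative $\Delta_{ii}$.

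Thus $|\Delta_{ii}|\le w_i+2\sqrt r$ for all but $4r$ nodes. Move the exceptional entries into $L$ and discard the others. The resulting error in $\|\cdot\|_{\infty\to1}$ is $O(\epsilon E+N\sqrt K)$. ∎

*Proof of Corollary 4.2.* Let $H_h$ be the Sylvester–Hadamard matrix and $\mathbf 1_h$ the $h\times h$ all-ones matrix. Take the bipartite graph with biadjacency matrix
$$B=I_t\otimes\tfrac12(\mathbf 1_h+H_h)\otimes\mathbf 1_n .$$
It has $N=2thn$ and $E=tn^2h(h+1)$. Given a network with error at most $\epsilon$, restrict it to signals supported on one side. Lemma C.1 gives $L$ with $\|B-L\|_{\infty\to1}=O(\epsilon E)$, and its rank is at most $th/4$ if $c$ is small enough.

Sum the entries of $B$ and $L$ over each $n\times n$ block. This increases neither rank nor $\|\cdot\|_{\infty\to1}$. The summed matrix $B$ has at least $t(h-1)\ge th/2$ singular values of size at least $n^2\sqrt h/2$. So the summed difference has nuclear norm at least $tn^2h^{3/2}/8$. Applying (1) to coordinate vectors gives $\epsilon=\Omega(h^{-1/2})$. ∎

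*Proof of Proposition 3.3.* It suffices to prove both statements for small $\delta$, with $O(\delta)$ in place of $\delta$. Equip $\Omega=\{\pm1\}^n$ with the uniform probability measure, and let $\omega_1,\dots,\omega_n$ be the coordinate functions.

*The summary.* For $x:\Omega\to[-1,1]$, put $\hat x_l=\mathbb E[x\omega_l]$, so that $\sum_l\hat x_l^2\le1$. Let $r_l$ be $\hat x_l$ clipped to $[-\delta,\delta]$. The vector $\hat x-r$ is continuous in $x$ and has at most $\delta^{-2}$ nonzero entries. It is therefore determined by its product with a Vandermonde matrix with $2\lceil\delta^{-2}\rceil$ rows. We use this product, together with $\mathbb Ex$, as the summary of $x$. Its size does not depend on $n$.

*The linear obstruction.* We claim that, for $n$ large in terms of $K$ and $\delta$, every subspace of $L^1(\Omega)$ of dimension at most $K+1$ is at distance at least $1-2\delta$ from some $\omega_l$. Only its ball of radius two matters, and that ball has a $\delta$-net of size at most $(1+4/\delta)^{K+1}$. For a net point $u$, let $\bar u$ be $u$ clipped to $[-1,1]$. Then
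$$\|\omega_l-u\|_{L^1}\ge1-\mathbb E[\bar u\,\omega_l]\ge1-\delta$$
for all but $\delta^{-2}$ indices $l$. For large $n$, one index works for all net points, which proves the claim.

*Part 1.* Join two copies of $\Omega$ with weights $\frac12\big(1+\frac1n\langle\omega,\omega'\rangle\big)$. A signal $x$ on one side aggregates to $2^{n-1}\big(\mathbb Ex+\frac1n\sum_l\hat x_l\omega_l\big)$ on the other. The network summarizes both sides and uses $\hat x-r$ in place of $\hat x$. In units of $4^n/(2n)$, its $\ell_1$ error on one side is $\rho=\|\sum_lr_l\omega_l\|_{L^1}$.

We have $\|r\|^2\le\sum_lr_l\hat x_l\le\rho$. By the mean central limit theorem [10], the $1$-Wasserstein distance between $\sum_lr_l\omega_l$ and the centered Gaussian of the same variance is at most $\sum_l|r_l|^3/\|r\|^2\le\delta$. Hence $\rho\le\sqrt{2\rho/\pi}+\delta$, so $\rho\le2/\pi+O(\delta)$. The total error over both sides is at most $4/\pi+O(\delta)$.

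For a linear ICG layer, the signals $x=\omega_l$ and the claim show that each off-diagonal block of $A-\Delta-C$ has $\infty\to1$ norm at least $1-2\delta$, in the same units. Deleting the two diagonal blocks does not increase this norm, since it amounts to averaging the matrix with a copy whose rows and columns have had signs changed. The total error is therefore at least $2-4\delta$.

*Part 2.* Join $l\in[n]$ to $\omega\in\Omega$ when $\omega_l=1$. The aggregation at $l$ is $2^{n-1}(\mathbb Ex+\hat x_l)$, which the summary determines up to $\delta2^{n-1}$. The nodes of $\Omega$ output zero, with error at most $n\le\delta2^{n-1}$.

For a linear ICG layer, the worst error at node $l$ is at least $2^{n-1}\|\omega_l-(2C_{l,\Omega}-1)\|_{L^1}$. The functions $2C_{l,\Omega}-1$ lie in a common subspace of dimension at most $K+1$. By the claim, this error is at least $(1-2\delta)2^{n-1}$ for some $l$. ∎
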